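# Critical Ranks for Estimating a Correlation Tensor With Gaussian Loadings From One, Two or Three Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimodal images have many pixels but few replicates. When pixels are strongly correlated, the existing guarantee for correlation tensor decomposition needs the number $M$ of modalities to grow. We show that, in the Gaussian model with unit pixel variances, resolution can replace replication. Consider $L\times L$ images whose semi-symmetric correlation tensor has known rank $R$, with $(\log L)^{10}\le R\le L$, independent Gaussian loadings, and unknown strengths of comparable size. For fixed $M$, we prove that consistent estimation in relative Frobenius error is possible if and only if $R=o(L^{3/4})$ for one image, $R=o\{L/(\log L)^{2/3}\}$ for two, and $R=o(L)$ for three or more. With at least two images, any fixed accuracy is attained in polynomial time. For fixed rank and bounded deterministic loadings satisfying a linear independence condition, a closed-form estimator based on one image converges at rate $L^{-1/2}$.

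**Keywords:** Factor model; Phase transition; Quaternionic resolvent; Spatial correlation; Tensor decomposition

## 1. Introduction

Optical imaging can record a tissue sample at very high resolution, but only under a few contrasts. The breast cancer images analyzed by Deng, Tang, and Qu (2021) have 40,000 pixels and four modalities. Those authors treat the modalities as replicates, arrange the pixel correlations in a fourth-order tensor, and model it by a semi-symmetric decomposition of rank $R$. Their aim is accurate estimation when the image is large and the number of modalities is small.

Their theory does not reach this aim for strongly correlated pixels. If the leading eigenvalue of the correlation matrix is proportional to the number of pixels, their error bound is of order $M^{-1/2}$ at every resolution. The obstacle looks fundamental. Each component is driven by a latent factor that is drawn only $M$ times, and $M$ draws do not determine a variance. For the same reason, sample eigenvalues are inconsistent when the dimension grows and the sample size is fixed (Jung and Marron 2009).

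Related methods do not remove this obstacle. Factor-based covariance estimation (Fan, Liao, and Mincheva 2013) and CP factor models for time series (Chang et al. 2023; Han et al. 2024) use a growing sample. See also Ye and Yau (2026) for identification and quasi-likelihood estimation in matrix CP factor models. Kronecker covariances can be estimated from one matrix (Zhou 2014), but there the rows and columns supply many independent latent variables.

Matrix pencils recover the directions of CP components from two slices (Leurgans, Ross, and Abel 1993). They do not recover factor variances, and their standard perturbation analysis needs the noise to be smaller than the eigenvalue gaps (Bhaskara et al. 2014). We know of no earlier consistency result for a strongly correlated semi-symmetric tensor of general rank with bounded $M$.

In this article, we determine how many components can be estimated from a fixed number of images when the loadings are independent Gaussian vectors. Under the conditions of Theorem 2, the critical rank is

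$$
R_M(L)=\begin{cases}L^{3/4},&M=1,\\ L/(\log L)^{2/3},&M=2,\\ L,&M\ge 3.\end{cases}\tag{1}
$$

Consistency is possible exactly when $R/R_M(L)\to0$. The model has about $2RL$ parameters and $ML^2$ observations. Three is therefore the smallest number of images for which parameter counting gives the correct order.

The estimator rests on two ideas. First, a pixel of unit variance has less independent noise when it is more strongly correlated with other pixels. The diagonal of the sample correlation tensor thus carries the information that the few factor draws lack. Second, we combine the images into one quaternionic matrix. Its approximate null spaces locate the components even when the noise is far larger than the spacing of their factor scores.

Several tools come from elsewhere. Combining matrices with anticommuting coefficients is the idea behind the Clifford pseudospectrum (Loring 2015), and quaternionic resolvents are used in non-Hermitian random matrix theory (Rogers 2010). Our resolvent bound follows the leave-out and bootstrap scheme of local laws (Erdős, Schlein, and Yau 2009). For one image, it parallels eigenvector localization in the Rosenzweig–Porter model (von Soosten and Warzel 2019). We also use the Nyström extension (Williams and Seeger 2001), the Gaussian identity behind principal Hessian directions (Li 1992), and the van Trees argument (Gill and Levit 1995).

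Section 2 gives the model. Section 3 constructs the estimators, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Materials.

## 2. Notation and Background

We write $\circ$ for the outer product, $\odot$ for the entrywise product, and $[\![a,b]\!]=a\circ b\circ a\circ b$. The Euclidean norm is $|\cdot|$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For any array, $\|\cdot\|_{\rm av}$ is the root mean square of its entries, with inner product $\langle\cdot,\cdot\rangle_{\rm av}$.

We observe $L\times L$ images

$$
X^{(m)}=S^{(m)}+\sigma\odot\varepsilon^{(m)},\qquad S^{(m)}=R^{-1/2}\sum_{r=1}^R\sqrt{w_r}\,z_r^{(m)}a_rb_r^T,\qquad m=1,\dots,M. \tag{2}
$$

All $z_r^{(m)}$ and $\varepsilon^{(m)}_{pq}$ are independent standard normal variables, independent of the loadings $a_r,b_r$. The loading matrices $A,B\in\mathbb R^{L\times R}$ have columns $a_r,b_r$ and rows $A_p,B_q$. Put $y_r=\sqrt{w_r}\,z_r\in\mathbb R^M$ and

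$$
\mathcal C=\frac1R\sum_{r=1}^R w_r[\![a_r,b_r]\!],\qquad V_{pq}=\mathcal C_{pqpq}.
$$

Given the loadings, the pixels have unit variance when $\sigma_{pq}^2=1-V_{pq}$. In that case $\mathcal C_{pqst}=\operatorname{corr}(X_{pq},X_{st})$ for $(p,q)\ne(s,t)$, which is the decomposition of Deng, Tang, and Qu (2021). Our target is $\mathcal C$, and $R$ is known.

Let $\mathbb H$ denote the quaternions, with imaginary units $\mathbf i,\mathbf j,\mathbf k$. Quaternionic matrices act on column vectors from the left, and a scalar $\zeta$ also denotes $\zeta I$. Real matrices commute with these scalars. We regard $\mathbb H^d$ as $\mathbb R^{4d}$ when taking subspaces and singular values.

## 3. Methodology

### 3.1. The Diagonal of the Sample Correlation Tensor

With unit variances,

$$
E\{(X^{(1)}_{pq})^2\mid A,B,z\}=(S^{(1)}_{pq})^2+1-V_{pq}.\tag{3}
$$

One image is therefore informative about both $S^{(1)}$ and the diagonal of $\mathcal C$. For fixed $R$, this leads to two closed-form estimators.

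Let $\hat U,\hat U'$ contain the leading $R$ left and right singular vectors of $X^{(1)}$, multiplied by $\sqrt L$. Let $\hat S$ be the rank-$R$ truncation of $X^{(1)}$, and set $\hat V_{pq}=1-(X^{(1)}_{pq})^2+\hat S_{pq}^2$.

*One image.* Consider the tensors $\sum\Theta_{ikjl}\,\hat u_i\circ\hat u'_k\circ\hat u_j\circ\hat u'_l$ with $\Theta$ symmetric in $(i,j)$ and in $(k,l)$. Let $\hat{\mathcal C}_1$ be the one whose diagonal fits $\hat V$ best in least squares.

*Two images.* Put $J_m=\hat U^TX^{(m)}\hat U'/L^2$, and let $\hat P$ be an eigenvector matrix of $J_2J_1^{-1}$. Let $\hat a_r,\hat b_r$ be the columns of $\hat U\hat P$ and $\hat U'(\hat P^{-1}J_1)^T$, rescaled to root mean square one. Let $\hat{\mathcal C}_2$ be the linear combination of the $[\![\hat a_r,\hat b_r]\!]$ whose diagonal fits $\hat V$ best. We set $\hat{\mathcal C}_2=0$ if the eigenvalues are not real and distinct.

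### 3.2. Candidate Components From a Quaternionic Pencil

For growing $R$, we first find a list of candidate components and then use (3) to measure $\mathcal C$ along each of them. Suppose $R=o\{R_M(L)\}$. If $M\ge3$, we keep three images when $R\ge L/\log L$ and two otherwise, and let $M$ denote the number kept.

Let $n$ be $L\max[\{R/R_M(L)\}^{1/2},1/\log L]$, rounded up so that $N=L-n$ is even. Then $n=o(L)$ and $R=o\{R_M(n)\}$. The first $n$ rows and columns form the *training block*, and the last $N$ form the *test block*.

Let $\bar A,\bar B$ be the first $n$ rows of $A,B$ divided by $\sqrt n$, with columns $\bar a_r,\bar b_r$. Multiplying the training block by $\sqrt R/n$ gives

$$
\bar X^{(m)}=\bar A\operatorname{diag}(y^{(m)})\bar B^T+\bar E^{(m)}.
$$

Put $\nu=\sqrt{R/n}$ and choose parameters as follows. The last three are used only in the analysis.

| $M$ | $\lambda$ | $\eta$ | $s_0$ | $k$ | $\Psi$ |
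|---|---|---|---|---|---|
| 1 | $1$ | $R^{-1/3}$ | $\eta$ | $1$ | $R^{4/3}$ |
| 2 | $(\log n)^{1/3}$ | $(\lambda/R)^{1/2}$ | $\eta$ | $1$ | $\lambda^2R$ |
| 3 | $1$ | $(nR)^{-1/4}$ | $R^{-0.46}$ | $\lceil\log n\rceil$ | $(nR)^{1/2}$ |

Define a linear map $\iota:\mathbb R^M\to\operatorname{Im}\mathbb H$, for $M=1,2,3$ respectively, by

$$
\iota(y)=y\,\mathbf i,\qquad \iota(y)=(y^Th)\,\mathbf i+\lambda(y^Th^\perp)\,\mathbf j,\qquad \iota(y)=y^{(1)}\mathbf i+y^{(2)}\mathbf j+y^{(3)}\mathbf k.
$$

For $M=2$, the unit vector $h$ runs over $\lceil\lambda\rceil$ equally spaced directions. In every case, each $y$ satisfies $|y|\le|\iota(y)|\le5|y|$ for some choice of $\iota$. With $e_m$ the standard basis vectors, form

$$
H=\sum_{m=1}^M\iota(e_m)\begin{pmatrix}0&\bar X^{(m)}\\ \bar X^{(m)T}&0\end{pmatrix}.
$$

Fix an accuracy $\delta\in(0,1/10)$ and a large constant $K$. Let $\mathcal Z=\{\xi\in\operatorname{Im}\mathbb H:\delta/2\le|\xi|\le6/\delta\}$, and take an $\eta$-net of $\mathcal Z$ with $O(\eta^{-3})$ points, called the *grid*. Let $\mathcal N_\xi$ be the span of the singular vectors of $H-\xi$ with singular value at most $K\eta$.

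For each $\iota$ and each grid point, take a maximal $\delta$-separated subset of $\{\operatorname{Re}\psi:\psi\in\mathcal N_\xi,\ |\psi|\le2\}$. The list $\mathcal L\subset\mathbb R^n\times\mathbb R^n$ is a maximal $\delta$-separated subset of the union of these sets.

### 3.3. Algorithm and Implementation

The remaining steps use only the first image, so we omit its superscript.

**Algorithm 1.**

1. (*Extension*) Let $\bar X^\dagger$ be the pseudoinverse of $\bar X$ after discarding singular values below $\sqrt\nu$. For $\ell=(u,u')\in\mathcal L$ and $p,q>n$, set
$$
\alpha_p=\nu\sum_{j\le n}X_{pj}(\bar X^\dagger u)_j,\qquad \beta_q=\nu\sum_{j\le n}X_{jq}(\bar X^{\dagger T}u')_j,\qquad \mathcal T_\ell=[\![\alpha,\beta]\!].
$$

2. (*Scoring*) Split the test indices into pairs $\{p,p^*\}$. With $f(t)=\min(t^2,\log^2L)$, put $\phi_p=\{f(\alpha_p)-f(\alpha_{p^*})\}/2$ and $\phi'_q=\{f(\beta_q)-f(\beta_{q^*})\}/2$. Compute
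$$
\hat t_\ell=\Big(\frac{\sqrt R}{N^2}\sum_{p,q>n}\alpha_p\beta_qX_{pq}\Big)^2-\frac R{N^2}\sum_{p,q>n}\phi_p\phi'_qX_{pq}^2,\tag{4}
$$
and clip the result to $[0,50]$.

3. (*Fitting*) Identify a tensor on the test block with its $N^2\times N^2$ unfolding divided by $N^2$. The Frobenius inner product then equals $\langle\cdot,\cdot\rangle_{\rm av}$. Let $\Delta=\{c\in[0,1]^{\mathcal L}:\sum c_\ell\le R\}$. Over $\|\mathcal T'\|\le1$, minimize
$$
Q(\mathcal T')=\min_{c\in\Delta}\Big\|\mathcal T'-\sum_\ell c_\ell\mathcal T_\ell\Big\|_*+\max_{c\in\Delta}\sum_\ell c_\ell\big|\langle\mathcal T',\mathcal T_\ell\rangle_{\rm av}-\hat t_\ell\big|.
$$

4. (*Output*) If $\hat{\mathcal T}$ is a minimizer, return $\hat{\mathcal C}=\hat{\mathcal T}/R$ on the test block and zero elsewhere.

The first term of (4) evaluates the sample correlation tensor along a candidate. Its error is of constant order, because the factors are drawn once. The second term uses only the diagonal and cancels that error.

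Step 3 is a semidefinite program of size polynomial in $L$ and $|\mathcal L|$. For fixed $\delta$ and $M\ge2$, the spaces $\mathcal N_\xi$ have dimension $O(\log L)$ with high probability. The whole procedure then takes polynomial time, with a degree depending on $\delta$.

## 4. Theoretical Result

### 4.1. Fixed Rank

Call a family of arrays *uniformly independent* if its Gram matrix under $\langle\cdot,\cdot\rangle_{\rm av}$ has least eigenvalue bounded away from zero as $L\to\infty$.

**Theorem 1.** *In model (2), let $R$ be fixed, $w_r=1$ and $\sigma^2_{pq}=1-V_{pq}\ge0$. Let the loadings be deterministic with uniformly bounded ent ries.*

*(i) If the families $\{a_r\odot a_s\}_{r\le s}$ and $\{b_r\odot b_s\}_{r\le s}$ are uniformly independent, then $\|\hat{\mathcal C}_1-\mathcal C\|_{\rm av}=O_P(L^{-1/2})$.*

*(ii) If $M\ge2$ and the families $\{a_r\}$, $\{b_r\}$ and $\{(a_r\odot a_r)\circ(b_r\odot b_r)\}$ are uniformly independent, then $\|\hat{\mathcal C}_2-\mathcal C\|_{\rm av}=O_P(L^{-1/2})$.*

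Part (i) covers exchangeable correlation, for which Corollary 1 of Deng, Tang, and Qu (2021) gives no gain from resolution. Part (ii) covers the two-block design of their first simulation.

### 4.2. The Critical Rank

For growing rank we use the following condition.

**(A1)** $M$ is fixed and $(\log L)^{10}\le R\le L$. The entries of $A,B$ are independent $N(0,1)$. The unknown strengths satisfy $w_r\in[w_0,1/2]$ for a fixed $w_0\in(0,1/2)$. The noise variances are $\sigma_{pq}^2=\max(1-V_{pq},1/4)$.

With probability tending to one, $\max V_{pq}\le3/4$, so all pixels have unit variance. The maximum in (A1) only defines the model on the exceptional event.

Also with probability tending to one, $\|\mathcal C\|_{\rm av}^2\asymp1/R$, so relative error is the meaningful loss. The diagonal of $\mathcal C$ contributes a negligible $O(L^{-2})$. We call an estimator *consistent* if, for every $\epsilon>0$,

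$$
\sup_wP\big(\|\hat{\mathcal C}-\mathcal C\|_{\rm av}>\epsilon\|\mathcal C\|_{\rm av}\big)\to0.
$$

**Theorem 2.** *Under (A1), a consistent estimator exists if and only if $R=o\{R_M(L)\}$, with $R_M$ given by (1). More precisely:*

*(i) If $R=o\{R_M(L)\}$, then for fixed $\delta$ and sufficiently large $K=K(\delta,w_0)$, Algorithm 1 satisfies $\|\hat{\mathcal C}-\mathcal C\|_{\rm av}^2\le C_0\delta\|\mathcal C\|_{\rm av}^2$ with probability tending to one, uniformly in $w$. The constant $C_0$ depends only on $w_0$.*

*(ii) If $\limsup R/R_M(L)>0$, no estimator is consistent, even when $w_r=1/2$ for all $r$ and the factor scores are known.*

Consistency follows from (i) by letting $\delta\to0$ slowly. Part (i) is built on two results, both uniform in $w$.

**Proposition 1.** *Under the conditions of Theorem 2(i), the following hold with probability tending to one.*

*(a) All but $C_0\delta R$ indices $r$ have $|y_r^{(1)}|\ge\delta$ and have $(\bar a_r,\bar b_r)$ within $4\delta$ of a member of $\mathcal L$.*

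*(b) Both $\max\dim\mathcal N_\xi$ and $\log(|\mathcal L|/R)$ are at most $CR^{2/3}$, $C\log L$ and $C$ for $M=1,2,3$, respectively, where $C=C(\delta,w_0,K)$.*

**Proposition 2.** *Under the same conditions, let $\mathcal T$ be the restriction of $R\,\mathcal C$ to the test block. The number of $\ell\in\mathcal L$ with $|\hat t_\ell-\langle\mathcal T,\mathcal T_\ell\rangle_{\rm av}|>\delta$ is $o_P(R)$.*

Informally, the exponent $3/4$ arises as follows. The mean of one image locates a component within a subspace of dimension about $R^2/L$. The squared pixels can resolve a subspace of dimension about $L^2/R^2$. These dimensions agree at $R=L^{3/4}$.

### 4.3. The Role of Unit Variances

The link between the loadings and the noise level cannot be dropped.

**Proposition 3.** *If the noise variances in (A1) are replaced by a known constant, then no estimator is consistent for any fixed $M$.*

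## 5. Discussion

For Gaussian loadings and unit pixel variances, one image supports a polynomially growing rank. A second image brings the rank within a factor $(\log L)^{2/3}$ of the parameter count, and a third removes that factor.

The marginal variances must be known at the population level. Standardizing each pixel by its sample variance over a few modalities is not equivalent. The critical ranks are proved for independent Gaussian loadings and may differ for sparse or correlated ones. The results are asymptotic, and we have not studied finite-sample performance.

For one image, Algorithm 1 may take time $\exp\{O(R^{2/3})\}$. We do not know whether polynomial time suffices throughout $R=o(L^{3/4})$.

## Supplementary Materials: Proofs

### S.1. Standard Inequalities

We abbreviate "with probability tending to one" to "whp." Constants $c,C$ may depend on $M,w_0,\delta$, and on $K$ in statements involving $\mathcal N_\xi$ or $\mathcal L$. Constants $C_0$ do not depend on $\delta$ or $K$. We use the following standard facts; see Vershynin (2018).

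**(F1)** An $n\times n$ matrix with independent centered Gaussian entries of variance at most $s^2$ has norm at most $Cs\sqrt n$, with probability at least $1-2e^{-n}$. The singular values of an $n\times R$ standard Gaussian matrix are within $\sqrt R+u$ of $\sqrt n$, with probability at least $1-2e^{-u^2/2}$.

**(F2)** For a standard Gaussian vector $g$, with probability at least $1-2e^{-u}$,
$$|g^TFg-\operatorname{tr}F|\le C(\sqrt u\,\|F\|_F+u\|F\|).$$
With the same probability, $|Fg|^2\le C(\|F\|_F^2+u\|F\|^2)$.

**(F3)** Suppose $N$ martingale differences have conditional $j$th absolute moments at most $j!\,vb^{j-2}$ for all $j\ge2$. Their sum exceeds $u$ in absolute value with probability at most $2\exp[-c\min\{u^2/(Nv),u/b\}]$. This is Bernstein's inequality, whose proof applies conditionally.

### S.2. Proof of Theorem 1

In case (i), for every $x\in\mathbb R^R$,
$$c|x|^2\le\|(Ax)\odot(Ax)\|_{\rm av}\le C|x|\,\|Ax\|_{\rm av}.$$
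Hence in both cases $A=UP$ and $B=U'P'$, where $U^TU=U'^TU'=LI$, the entries of $U,U'$ are bounded, and $P,P'$ are bounded with bounded inverses.

The $R$th singular value of $S^{(1)}$ is at least $cL\min_r|z_r^{(1)}|$, and the noise has norm $O_P(\sqrt L)$. Both estimators are invariant under rotations of the bases $\hat U,\hat U'$. By the singular subspace perturbation bound (Wedin 1972), we may therefore assume
$$
\|\hat U-U\|_F+\|\hat U'-U'\|_F=O_P(1),\qquad\|\hat S-S^{(1)}\|_{\rm av}=O_P(L^{-1/2}).
$$
In particular, the largest entries of $\hat U$, $\hat U'$ and $\hat S=\hat UJ_1\hat U'^T$ are $O_P(1)$.

By (3), $\hat V=V+\Xi+\Xi'$ with $\|\Xi'\|_{\rm av}=O_P(L^{-1/2})$. Given $z$, the entries of $\Xi$ are independent and centered, with variances uniformly $O_P(1)$.

Suppose $V$ is a combination, with bounded coefficients, of a fixed number of bounded, deterministic, uniformly independent matrices $F_j$. Suppose also that $\|\hat F_j-F_j\|_{\rm av}=O_P(L^{-1/2})$. We have $\langle\Xi,F_j\rangle_{\rm av}=O_P(L^{-1})$ and $\|\Xi\|_{\rm av}=O_P(1)$. The normal equations then show that regressing $\hat V$ on the $\hat F_j$ recovers the coefficients within $O_P(L^{-1/2})$.

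For (i), apply this to the matrices $(u_i\odot u_j)\circ(u'_k\odot u'_l)$ with $i\le j$ and $k\le l$. The coefficients determine $\Theta_{ikjl}=R^{-1}\sum_rP_{ir}P'_{kr}P_{jr}P'_{lr}$, which represents $\mathcal C$ in the bases $U,U'$.

For (ii),
$$J_2J_1^{-1}=P\operatorname{diag}(z_r^{(2)}/z_r^{(1)})P^{-1}+O_P(L^{-1/2}).$$
The ratios are almost surely distinct, and their law does not depend on $L$. Up to signs and order, $\hat a_r,\hat b_r$ are thus within Euclidean distance $O_P(1)$ of the rescaled loadings. Apply the regression bound to their entrywise squares. ∎

### S.3. Proof of Proposition 1

The parameter choices give $\eta\to0$ and, for large $L$,

$$
\eta^{-2}+\lambda^2R\le2\Psi=o(n),\qquad \log n\le kn\eta^2,\qquad k^2\Big(\sqrt{\frac{\log n}n}+\frac{\log n}{n\eta}\Big)=o(s_0).\tag{5}
$$

Also, $\eta^2\Psi$ equals $R^{2/3}$, $\log n$ and $1$ for $M=1,2,3$. Put $\Psi_0=\Psi$ for $M\le2$ and $\Psi_0=R$ for $M=3$.

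Let $\mathbf a_t=(\bar a_t,0)$, $\mathbf b_t=(0,\bar b_t)$, $\omega_t=\iota(y_t)$, and
$$W_t=[\mathbf a_t,\mathbf b_t],\qquad Z_t=\omega_t\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
For an index set $T$, let $W_T$ concatenate the $W_t$, and let $Z_T$ be block diagonal with blocks $Z_t$. We omit the subscript when $T=\{1,\dots,R\}$. Then $H=WZW^T+E$. By (F1), whp the singular values of $W$ are $1+o(1)$, $\|\bar E^{(m)}\|\le C\nu$, and $\|E\|\le C\lambda\nu$.

**Step 1: Spacing of the scores.** Define
$$
D(t,t')=\min\{1,|\omega_t-\omega_{t'}|,|\omega_t+\omega_{t'}|\},\qquad\mathcal R(t')=\{t:D(t,t')\le s_0\}.
$$
The $\omega_t$ are independent, with densities at most $C/\lambda$ on an $M$-dimensional space. Chernoff's bound over dyadic radii shows that, whp, for all $\iota$, $t'$ and $s\in[s_0,1)$,
$$\#\{t:D(t,t')\le s\}\le C(Rs^M/\lambda+\log n).$$
For $M=3$, whp every $\mathcal R(t')$ has at most three members, since $R^4s_0^9\to0$.

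For each $t'$, order the indices outside $\mathcal R(t')$ by increasing $D(\cdot,t')$. Cut them into consecutive groups $T$ of size $k$, the last possibly shorter. Put $D_T=\min_{t\in T}D(t,t')$. Comparing each group with its predecessor and summing over dyadic shells gives

$$
|\mathcal R(t')|\le C\eta^2\Psi,\qquad\sum_T\frac k{D_T^2}\le\frac k{s_0^2}+\sum_{t\notin\mathcal R(t')}D(t,t')^{-2}\le C\Psi_0.\tag{6}
$$

For $M=3$, this uses $R\ge L/\log L$. Let $\mathfrak T$ consist of all these groups and all singletons. It has polynomial size and depends only on $z$.

**Step 2: Removing components.** Let $H_T$ be constructed like $H$, after deleting the components in $T$ from both the mean and the noise variance. Given $z$, it is independent of $W_T$. Write
$$H=H_T+W_TZ_TW_T^T+E_T.$$
Whp all squared loadings are at most $C\log n$. Deletion then changes each $\sigma_{pq}$ by at most $Ck\log^2n/R$. By (F1), whp for all $T\in\mathfrak T$,
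$$\|E_T\|\le Ck\lambda\log^2n/\sqrt{nR}\le n^{-1/2}.$$

For $\zeta=\xi+\eta'$, with $\xi\in\mathcal Z$ and $\eta\le\eta'<2$, define
$$
G=(H-\zeta)^{-1},\qquad\tilde G_T=(H-E_T-\zeta)^{-1},\qquad G_T=(H_T-\zeta)^{-1}.
$$
Symmetric matrices with purely imaginary entries are skew-adjoint, so all three resolvents have norm at most $1/\eta'$.

Let $g^a=n^{-1}\sum_{i\le n}G_{ii}$ and $g^b=n^{-1}\sum_{i>n}G_{ii}$, and define $g^a_T,g^b_T$ likewise from $G_T$. Put $\Lambda=n^{-1/2}\|GH\|_F$. The identity

$$
G+\zeta^{-1}=GH\zeta^{-1}\tag{7}
$$

gives $|\zeta g^a+1|\le\Lambda$ and $|\zeta g^b+1|\le\Lambda$.

Until the end of Step 4, suppose that $\Lambda\le1/100$. Then $\|G\|_F\le C\sqrt n$. We have $\tilde G_T-G=\tilde G_TE_TG$, while $G_T-\tilde G_T$ has rank $O(k)$ and norm at most $2/\eta$. It follows that

$$
\|\tilde G_T\|_F\le C\sqrt n,\qquad\|G_T-G\|_F\le C\sqrt k/\eta,\qquad|g_T^a-g^a|+|g^b_T-g^b|\le Ck/\sqrt n.\tag{8}
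$$

In particular, $\|G_T\|_F^2\le Ckn$.

Apply (F2) conditionally on $G_T$, with $u=C\log n$. Take a union bound over $T\in\mathfrak T$, all $\iota$, all grid points, and all $\eta'=2^j\eta<2$. The resulting event holds whp. On it, whenever $\Lambda\le1/100$, relations (5) and (8) give

$$
\|W_T^TG_TW_T-\operatorname{diag}(g^a,g^b,\dots,g^a,g^b)\|=o(s_0),\tag{9}
$$

$$
\|G_TW_T\|_F^2+\|W_T^TG_T\|_F^2\le Ck(1+\|G_T\|_F^2/n).\tag{10}
$$

**Step 3: Nearly singular blocks have nearby scores.** Let $d_t$ be the least singular value of $Z_t^{-1}+\operatorname{diag}(g^a,g^b)$. We claim that

$$
D(t,t')\le C(d_t+d_{t'}).\tag{11}
$$

We may assume that both $d_t$ and $d_{t'}$ are below a small constant. Multiply the block by $\zeta$ on the left and pass to the basis $(1,\pm1)/\sqrt2$. It becomes
$$
\begin{pmatrix}\kappa_t-1+o_1&o_2\\o_2&-\kappa_t-1+o_1\end{pmatrix},\qquad\kappa_t=\zeta\omega_t^{-1},
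$$
where $o_1,o_2$ do not depend on $t$ and have modulus at most $1/100$.

Thus $\kappa_t$ is within $1/10$ of $1$ or $-1$. Changing the sign of $\omega_t$ affects neither $d_t$ nor $D$, so assume both $\kappa_t$ and $\kappa_{t'}$ are near $1$. The Schur complement
$$F(\kappa)=\kappa-1+o_1+o_2(\kappa+1-o_1)^{-1}o_2$$
satisfies $|F(\kappa_t)|\le Cd_t$ and $|F(\kappa_t)-F(\kappa_{t'})|\ge|\kappa_t-\kappa_{t'}|/2$. Since $|\omega_t|\asymp|\omega_{t'}|\asymp|\zeta|\asymp1$, this proves (11).

Choose $t_0$ to minimize $d_t$. Then $d_t\ge cD(t,t_0)$ for every $t$.

**Step 4: A self-improving bound.** Let $T$ be a group associated with $t_0$. By (9) and Step 3, the inverse of $Z_T^{-1}+W_T^TG_TW_T$ has norm at most $C/D_T$. The resolvent identity gives
$$
G_T-\tilde G_T=\tilde G_TW_TZ_TW_T^TG_T,\qquad \tilde G_TW_TZ_T=G_TW_T(Z_T^{-1}+W_T^TG_TW_T)^{-1}.
$$

The right side of (10) is at most $Ck^2$. Hence $\|G_T-\tilde G_T\|_F\le Ck^2/s_0=o(\sqrt n)$, and so $\|G_T\|_F^2\le Cn$. This improves the right side of (10) to $Ck$. Since $G=(I-GE_T)\tilde G_T$, we obtain
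$$\|GW_TZ_T\|_F^2\le Ck/D_T^2.$$

Sum over the groups using (6), and note that $\|GE\|_F^2\le C\lambda^2R$. With $\mathcal R=\mathcal R(t_0)$,

$$
\|GH-GW_{\mathcal R}Z_{\mathcal R}W_{\mathcal R}^T\|_F^2\le C\Psi_0.\tag{12}
$$

Moreover, $\|GWZ\|\le C\|G(H-E)\|\le C/\eta$ by (7). The term indexed by $\mathcal R$ therefore has squared Frobenius norm at most $C|\mathcal R|/\eta^2\le C\Psi$. We have shown that

$$
\Lambda\le1/100\quad\Longrightarrow\quad\Lambda^2\le C\Psi/n=o(1).\tag{13}
$$

**Step 5: Removing the assumption on $\Lambda$.** At $\eta'\in[1,2)$, whp $\Lambda\le n^{-1/2}\|H\|_F\le C\lambda\nu=o(1)$. By the resolvent identity, halving $\eta'$ at most doubles $\Lambda$. Induction using (13) reaches $\eta'=\eta$.

Moving $\xi$ by at most $\eta$ also at most doubles $\Lambda$. Thus, whp, for all $\iota$, all $\xi\in\mathcal Z$ and all $r$, at $\zeta=\xi+\eta$,

$$
\|G+\zeta^{-1}\|_F^2+\|G_{\{r\}}+\zeta^{-1}\|_F^2\le C\Psi.\tag{14}
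$$

Here we used (7), and (8) with $k$ replaced by $1$ for a singleton.

**Step 6: Proof of (b).** For $\psi\in\mathcal N_\xi$, we have $|G\psi|\ge|\psi|/\{(K+1)\eta\}$. Since $\eta\to0$, (14) gives $\dim\mathcal N_\xi\le C\eta^2\Psi$. The volume bound for separated sets proves (b) when $M\le2$.

For $M=3$, let $\Pi^\perp$ be the real projection onto the orthogonal complement of the columns of $W_{\mathcal R}$. Equations (7) and (12) give $\|G\Pi^\perp\|\le C\sqrt R$. For $\psi\in\mathcal N_\xi$, write $\psi=G^*(H-\zeta)^*\psi$ to obtain
$$|\Pi^\perp\psi|\le C\eta\sqrt R\,|\psi|=o(|\psi|).$$
Every list member is therefore within $o(1)$ of one of $R$ real subspaces of dimension at most six. The list is bounded and $\delta$-separated, so $|\mathcal L|\le CR$.

**Step 7: Proof of (a).** Fix $r$ with $\delta\le|y_r|\le1/\delta$, and choose $\iota$ with $\delta\le|\omega_r|\le5/\delta$. Condition on $z$ and $H_{\{r\}}$, and suppose that $G_{\{r\}}$ obeys its bound in (14). This event does not involve $W_r$. In this step, $g^a,g^b$ denote the partial traces of $G_{\{r\}}$.

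Uniformly on $\mathcal Z$, both equal $\xi/|\xi|^2+o(1)$. They are $C$-Lipschitz in $\xi$, by the resolvent identity and $\|G_{\{r\}}\|_F^2\le Cn$. Their real parts are $O(\eta)$, because
$$G_{\{r\}}+G_{\{r\}}^*=-2\eta\,G_{\{r\}}^*G_{\{r\}}.$$

Let $p,q$ be their imaginary parts, and define
$$
\Theta(\xi)=(|p||q|)^{-1/2}\,\frac{p/|p|+q/|q|}{\big|p/|p|+q/|q|\big|}.
$$
Conjugation by an imaginary quaternion is a half-turn about its axis, so $\Theta q\Theta p=1$. Also, $\Theta$ is continuous and $\Theta(\xi)=\xi+o(1)$ uniformly.

Brouwer's theorem, applied to $\xi\mapsto\omega_r+\xi-\Theta(\xi)$ on the ball of radius $\delta/2$ about $\omega_r$, gives a solution of $\Theta(\xi)=\omega_r$. Consequently, some grid point satisfies
$$\xi=\omega_r+o(1),\qquad|1-\omega_rg^b\omega_rg^a|\le C\eta.$$
Choose the first such point. It is independent of $W_r$.

Put $\psi_0=G_{\{r\}}(\mathbf a_r-\mathbf b_r\omega_rg^a)$. Chebyshev's inequality gives $W_r^TG_{\{r\}}W_r=\operatorname{diag}(g^a,g^b)+O_P(n^{-1/2})$. Hence
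$$(H-E_{\{r\}}-\zeta)\psi_0=\mathbf a_r(1-\omega_rg^b\omega_rg^a)+O_P(n^{-1/2}).$$
By (14), $(G_{\{r\}}+\zeta^{-1})W_r=o_P(1)$. Since $n^{-1/2}=o(\eta)$, the vector $\psi=-\psi_0\zeta$ satisfies
$$\psi=\mathbf a_r+\mathbf b_r+o_P(1),\qquad |(H-\xi)\psi|\le C\eta\quad\text{whp}.$$

The last constant does not depend on $K$. For $K\ge C/\delta$, the vector $\psi$ is within $\delta$ of $\mathcal N_\xi$. Thus $(\bar a_r,\bar b_r)$ is within $4\delta$ of $\mathcal L$ whp, uniformly in $r$.

By Markov's inequality, only $o_P(R)$ of these indices fail. Finally, whp at most $C_0\delta R$ indices have $|y_r^{(1)}|<\delta$ or $|y_r|>1/\delta$. ∎

### S.4. Proof of Proposition 2

Condition on $z$, $\bar A$, $\bar B$ and the training blocks. Put $Y=\operatorname{diag}(y^{(1)})$. We may assume Proposition 1, the norm and entry bounds used in S.3, and $\|Y\|^2\le C\log L$, $\|Y\|_F^2\le CR$.

Let $\mathcal G$ be the event that the test rows of $A$ and $B$ have singular values $\{1+o(1)\}\sqrt N$, and that
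$$
\max V_{pq}\le3/4,\qquad\max_{q>n}(|YB_q|^2+|B_q|^2)\le CR,\qquad\sum_{p,q>n}S_{pq}^4\le CN^2.
$$
By (F1), (F2) and Chebyshev's inequality, $\mathcal G$ holds whp. Fix a list member. Call an event *negligible* if its intersection with $\mathcal G$ has conditional probability at most $Ce^{-c\tau}$, where $\tau=\min(L^2/R^2,L^{2/3})$.

**Step 1: The extension.** We have $\alpha_p=A_p^Tx+\epsilon_p$, where $x=Y\bar B^T\bar X^\dagger u$. Given $A_p$, the variable $\epsilon_p$ is centered Gaussian with variance
$$v(A_p)=\nu^2\sum_{j\le n}\sigma_{pj}^2(\bar X^\dagger u)_j^2\le4\nu.$$
Define $x'$ similarly from $\beta$. The pairs $(A_p,\alpha_p)$ are iid, as are the pairs $(B_q,\beta_q)$. These two families and the standardized test noise are mutually independent.

Let $\Pi=\bar X\bar X^\dagger$. Then $\bar Ax=\Pi u+O(\sqrt\nu)$, so $|x|\le3$. Also,
$$y_r^{(1)}\bar a_r=(\bar X-\bar E)\bar B(\bar B^T\bar B)^{-1}e_r,\qquad\|(I-\Pi)\bar X\|\le\sqrt\nu.$$
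Therefore, for an index and list member matched in Proposition 1(a),

$$
|x-e_r|\le5\delta,\qquad|x'-e_r|\le5\delta.\tag{15}
$$

We have $|\epsilon|^2\le8\nu N$ except with probability $e^{-cN}$, and likewise for the columns. Since $\log|\mathcal L|=o(N)$, we may add these bounds for all list members to $\mathcal G$. On $\mathcal G$,
$$\mu=N^{-1}\sum_p\alpha_pA_p=x+o(1),\qquad\mu'=N^{-1}\sum_q\beta_qB_q=x'+o(1).$$
Hence, uniformly in $\ell$,

$$
\langle\mathcal T,\mathcal T_\ell\rangle_{\rm av}=\sum_tw_t\mu_t^2\mu_t'^2=\sum_tw_tx_t^2x_t'^2+o(1),\tag{16}
$$

and this quantity lies in $[0,50]$.

**Step 2: The first term of (4).** The expression inside the square is $\mu^TY\mu'$ plus Gaussian noise of variance at most $CR/N^2$. Apply (F3) first to the rows, conditionally on the columns, and then to the columns. Outside a negligible event, the expression is within $3/\log L$ of $x^TYx'$. Since $|x^TYx'|\le C\sqrt{\log L}$, the first term is

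$$
(x^TYx')^2+o(1).\tag{17}
$$

**Step 3: The second term of (4).** By Hoeffding's inequality, $\sum\phi_p^4+\sum\phi_q'^4\le CN$ outside a negligible event. Cauchy–Schwarz then gives $\sum\phi_p^2\phi_q'^2(1+S_{pq}^2)\le CN^2$.

Apply (F3) to the test noise. Outside a negligible event, replacing $X_{pq}^2$ by $S_{pq}^2+1-V_{pq}$ changes the second term by at most $\delta/4$. Because $\sum\phi_p=0$, the resulting sum is $\langle P,\mathcal KP'\rangle$, where
$$
P=\frac1N\sum_p\phi_pA_pA_p^T,\qquad P'=\frac1N\sum_q\phi'_qB_qB_q^T,\qquad\mathcal KF=YFY-\operatorname{diag}(w_tF_{tt}).
$$
The inner product here is Frobenius. The map $\mathcal K$ is self-adjoint, with norm at most $C\log L$.

*Means.* We have $EP=\tfrac12\operatorname{cov}\{f(\alpha_p),A_pA_p^T\}$ and $\operatorname{cov}\{(A_p^Tx)^2,A_pA_p^T\}=2xx^T$. For any random variable $h$, Cauchy–Schwarz gives $\|\operatorname{cov}(h,A_pA_p^T)\|_F\le\sqrt2\operatorname{sd}(h)$. Moreover,
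$$\operatorname{sd}\{v(A_p)\}\le C\log L/\sqrt R,\qquad\operatorname{sd}\{\alpha_p^2-f(\alpha_p)\}\le C/L.$$
Thus $\|EP-xx^T\|_F\le C\log L/\sqrt R$, and similarly for $P'$. It follows that

$$
\langle EP,\mathcal KEP'\rangle=(x^TYx')^2-\sum_tw_tx_t^2x_t'^2+o(1).\tag{18}
$$

*Linear fluctuations.* The matrix $NP$ is a sum of independent pair terms $\phi_p(A_pA_p^T-A_{p^*}A_{p^*}^T)$. For a fixed matrix $F$, (F2) and Cauchy–Schwarz bound the $j$th absolute moment of its inner product with a pair term by
$$(\log^2L)^{j-2}(Cj\|F\|_F)^j.$$
Consequently,

$$
\Pr\{|\langle F,P-EP\rangle|>\delta/4\}\le2\exp\Big[-cN\min\Big\{\frac1{\|F\|_F^2},\frac1{\|F\|_F\log^2L}\Big\}\Big].\tag{19}
$$

The same bound holds for $P'$.

*The norm of $\mathcal KP'$.* Write $N\mathcal K(P'-EP')=\sum_iv_i$ as a sum of centered pair terms, with partial sums $\Sigma_j$. Set $\theta=C_1(NR^2+N^2\log^6L)$. For large $C_1$, the bounds above and the definition of $\mathcal G$ give $\sum\|v_i\|_F^2\le\theta/2$ outside a negligible event. Now
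$$\|\Sigma_j\|_F^2=\sum_{i\le j}\|v_i\|_F^2+2\sum_{i\le j}\langle v_i,\Sigma_{i-1}\rangle.$$
Stop the last martingale when $\|\Sigma_j\|_F^2$ first exceeds $\theta$. Its increments satisfy (F3) with $b=C\sqrt\theta\log^3L$ and $v=b^2$. Its stopped value therefore exceeds $\theta/4$ with probability at most $2e^{-cN}$. Outside a negligible event,
$$\|\mathcal KP'\|_F^2\le C(R^2/N+\log^6L).$$

Apply (19) to $P$ with $F=\mathcal KP'$, conditionally on the columns. Then apply it to $P'$ with $F=\mathcal KEP$. Outside a negligible event, $\langle P,\mathcal KP'\rangle$ is within $\delta/2$ of (18).

**Step 4: Conclusion.** Subtract (18) from (17) and compare with (16). Clipping cannot increase the error, so an error larger than $\delta$ is negligible. Proposition 1(b) and $R=o\{R_M(L)\}$ give $\log(|\mathcal L|/R)\le o(\tau)$, with $\tau\to\infty$. On $\mathcal G$, the expected number of such errors is at most $C|\mathcal L|e^{-c\tau}=o(R)$. ∎

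### S.5. Proof of Theorem 2(i)

Let $Q_1,Q_2$ be the two terms of $Q$. Distinct indices in Proposition 1(a) match distinct list members, because the $\bar a_r$ are nearly orthonormal. Give the member matched to $r$ weight $w_r$.

By (15), its tensor is within $C_0\delta$ in nuclear norm of the restriction of $[\![a_r,b_r]\!]$. The unmatched indices contribute at most $C_0\delta R$. Thus $Q_1(\mathcal T)\le C_0\delta R$. Proposition 2 gives $Q_2(\mathcal T)\le\delta R+o_P(R)$. Also, $\|\mathcal T\|\le1/2+o_P(1)$, so $\mathcal T$ is feasible whp.

Let $\hat c,c^*$ attain $Q_1(\hat{\mathcal T})$ and $Q_1(\mathcal T)$, and write $\mathcal T_c=\sum c_\ell\mathcal T_\ell$. Decompose
$$\hat{\mathcal T}-\mathcal T=(\hat{\mathcal T}-\mathcal T_{\hat c})+(\mathcal T_{\hat c}-\mathcal T_{c^*})+(\mathcal T_{c^*}-\mathcal T).$$
Take the inner product with $\hat{\mathcal T}-\mathcal T$, whose operator norm is at most two. This gives, whp,
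$$
\|\hat{\mathcal T}-\mathcal T\|_{\rm av}^2\le2Q(\hat{\mathcal T})+2Q(\mathcal T)\le4Q(\mathcal T)\le C_0\delta R.
$$

Finally, both $\|R\,\mathcal C\|^2_{\rm av}$ and $\|\mathcal T\|_{\rm av}^2$ equal $\{1+o_P(1)\}\sum w_r^2$, and $N/L\to1$. The entries outside the test block therefore carry a vanishing fraction of $\|\mathcal C\|_{\rm av}^2$. ∎

### S.6. Proof of Theorem 2(ii)

Pass to a subsequence with $R\ge cR_M(L)$. Take $w_r=1/2$, reveal $z$, and now put $\mathcal T=\sum_r[\![a_r,b_r]\!]=2R\,\mathcal C$. Let $\Omega=L^{-4}\|A\|^4\|B\|^4$. By (F1), $\Omega$ has bounded moments of every order and is bounded whp. Also, $\|\mathcal T\|_{\rm av}^2\le R\Omega$.

Project a consistent estimator of $\mathcal T$ onto a ball of radius $C\sqrt R$. By uniform integrability, the result satisfies $E\|\hat{\mathcal T}-\mathcal T\|_{\rm av}^2=o(R)$. We show that this is impossible.

**Step 1: Directions with little information.** For $r\ne s$ with $z_r,z_s\in[1,2]^M$, put $\rho=z_r^{(1)}/z_s^{(1)}$. Let $\partial_{rs}$ differentiate along the vector field
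$$
\dot a_r=a_s,\qquad\dot b_r=b_s,\qquad\dot a_s=-\rho a_r,\qquad\dot b_s=-\rho b_r.
$$
This field has zero divergence. Along it, the log density of the loadings has derivative $-(1-\rho)(a_r^Ta_s+b_r^Tb_s)$, and
$$
\partial_{rs}S^{(m)}=(2R)^{-1/2}(z_r^{(m)}-\rho z_s^{(m)})(a_sb_r^T+a_rb_s^T).
$$
Each entry of $\partial_{rs}V$ is $R^{-1}$ times a quartic polynomial, with bounded coefficients, in four standard normal variables.

Let $\chi_{rs}$ be the derivative of the log joint density of $(A,B,X)$ given $z$. The likelihood part of $\chi_{rs}$ has conditional mean zero. Since $\sigma^2\ge1/4$, its conditional variance is at most $C\sum_m\|\partial_{rs}S^{(m)}\|_F^2+C\|\partial_{rs}V\|_F^2$. Cauchy–Schwarz over the loadings gives

$$
E(\Omega\chi_{rs}^2\mid z)\le CI_{rs},\qquad I_{rs}=L(1-\rho)^2+\frac{L^2}R|z_r-\rho z_s|^2+\frac{L^2}{R^2}.\tag{20}
$$

Set $\gamma_{rs}=1/I_{rs}\le1$ for these pairs, and $\gamma_{rs}=0$ for all others.

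**Step 2: Integration by parts.** Let $\mathcal Q_{rs}=a_s\circ b_r\circ a_r\circ b_r$. The joint density is locally Lipschitz in the loadings and has Gaussian decay. We may therefore integrate $\partial_{rs}\langle\mathcal T-\hat{\mathcal T},\mathcal Q_{rs}\rangle_{\rm av}$ by parts to obtain

$$
E\sum_{r,s}\gamma_{rs}\langle\partial_{rs}\mathcal T,\mathcal Q_{rs}\rangle_{\rm av}=E\langle\hat{\mathcal T}-\mathcal T,\mathcal J\rangle_{\rm av},\qquad\mathcal J=\sum_{r,s}\gamma_{rs}(\chi_{rs}\mathcal Q_{rs}+\partial_{rs}\mathcal Q_{rs}).\tag{21}
$$

Of the eight rank-one terms in $\partial_{rs}\mathcal T$, one equals $\mathcal Q_{rs}$. The others have expected absolute inner product $O(L^{-1/2})$ with it. The left side of (21) is thus at least $\tfrac12E\sum\gamma_{rs}$.

Write $\mathcal J$ as the image of an $R\times R\times R\times R$ core tensor under $A\otimes B\otimes A\otimes B$. The core has:

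- entry $\gamma_{rs}\chi_{rs}$ at $(s,r,r,r)$;
- entry $\gamma_{rs}$ at each of $(s,s,r,r)$, $(s,r,s,r)$ and $(s,r,r,s)$;
- entry $-\sum_s\rho\,\gamma_{rs}$ at $(r,r,r,r)$.

Using (20), $\rho\le2$ and $\gamma_{rs}\le1$, we get

$$
E\|\mathcal J\|_{\rm av}^2\le C\,E\Big\{\sum_{r,s}\gamma_{rs}+\sum_r\Big(\sum_s\gamma_{rs}\Big)^2\Big\}.\tag{22}
$$

**Step 3: Averaging over the scores.** Define
$$
\Gamma=R\int_0^1\!\!\int_{[0,1]^{M-1}}\frac{dv\,du}{Lu^2+L^2|v|^2/R+L^2/R^2}.
$$
For fixed $z_r$, change variables from $z_s$ to $u=1-\rho$ and the last $M-1$ coordinates $v$ of $z_r-\rho z_s$. The first coordinate of that vector is zero.

On $[1,2]^M$, this map is injective, its Jacobian is bounded above and away from zero, and its image is bounded. If $z_r\in[5/4,7/4]^M$, the image contains a fixed cube about the origin. By scaling, the integrals over any two fixed cubes about the origin are comparable. Therefore
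$$E\gamma_{rs}\ge c\Gamma/R,\qquad E(\gamma_{rs}\mid z_r)\le C\Gamma/R.$$

Given $z_r$, the $\gamma_{rs}$ are independent over $s$. The right side of (22) is thus at most $CR(\Gamma+\Gamma^2)$. Cauchy–Schwarz in (21) yields
$$
E\|\hat{\mathcal T}-\mathcal T\|_{\rm av}^2\ge cR\,\frac\Gamma{1+\Gamma}.
$$

It remains to bound $\Gamma$ from below.

- For $M=1$, restricting to $u\le\sqrt L/R$ gives $\Gamma\ge R^2/(2L^{3/2})$.
- For $M=2$, use the coordinates $(\sqrt L\,u,Lv/\sqrt R)$ and restrict to the quarter disc of radius $\sqrt L$. This gives $\Gamma\ge\frac\pi4(R/L)^{3/2}\log(1+R^2/L)$.
- For $M\ge3$, the denominator is at most $(M+1)L^2/R$, so $\Gamma\ge R^2/\{(M+1)L^2\}$.

In each case, $R\ge cR_M(L)$ keeps $\Gamma$ bounded away from zero. This contradicts consistency. ∎

### S.7. Proof of Proposition 3

Draw the $w_r$ independently and uniformly from $\{w_0,1/2\}$. Reveal $A$, $B$ and all $y_r$. With constant noise variance, the images contain no further information about $w$.

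The $w_r$ are then conditionally independent, and $E\operatorname{var}(w_r\mid y_r)$ is a positive constant depending only on $M$ and $w_0$. The Bayes risk for $\mathcal C$ is
$$
R^{-2}\sum_rE\big\{\operatorname{var}(w_r\mid y_r)\,\|[\![a_r,b_r]\!]\|_{\rm av}^2\big\}\ge c/R.
$$
The projection argument at the start of S.6 rules out consistency. ∎
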